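# Sharp cost exponents for path sampling with a suboptimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a diffusion is sampled with a control whose distance from the zero-variance control lies between $h_1(t)$ and $h_2(t)$, uniformly in space. Hartmann and Richter showed that the squared relative error of importance sampling then lies between $e^{\int h_1^2}-1$ and $e^{\int h_2^2}-1$. We determine how much of this exponential cost is unavoidable when $h_1,h_2$ are known and trajectories can be simulated exactly and branched. The answer depends on the difference $S=\int(h_2^2-h_1^2)$. If $S$ is large compared with $\log(2+\int h_2^2)$, we construct an unbiased estimator with bounded relative error that simulates $e^{(1+o(1))S/8}$ trajectory segments on average, in any dimension. In dimensions large compared with $S$, no algorithm that evaluates the terminal cost pointwise has a smaller worst-case exponent. Under the same conditions, the optimal exponent for computing the free energy up to an additive error $\alpha\ge1$ is $(S-4\alpha)_+^2/(8S)+o(S)$.

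## 1 Introduction

Expectations of exponential path functionals arise as free energies, likelihoods and smoothed rare event probabilities. For a diffusion, adding a suitable control $u^*$ to the drift and reweighting gives an estimator without variance. In applications one only has an approximation $u$, and the price of the error $\delta=u^*-u$ can be severe. Hartmann and Richter [1, Corollary 3.6] proved that if

$$h_1(t)\le|\delta(x,t)|\le h_2(t)\qquad\text{for all }x\in\mathbb R^d,\ t\in[0,T), \tag{1}$$

then the relative error $r(u)$ of one sample satisfies

$$\exp\Big(\int_0^Th_1^2\,dt\Big)\le 1+r(u)^2\le\exp\Big(\int_0^Th_2^2\,dt\Big). \tag{2}$$

Both bounds are attained, so (2) cannot be improved as a statement about this estimator. It leaves open how hard the estimation problem is once a control satisfying (1) is available.

In this article we answer that question to leading exponential order. Put

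$$A=\int_0^Th_2^2\,dt,\qquad S=\int_0^T(h_2^2-h_1^2)\,dt.$$

We assume that $h_1,h_2$ are known and that controlled trajectories can be simulated exactly and restarted from intermediate states. Then, for every $\kappa\in(0,1]$, bounded relative error is possible at an expected cost of at most

$$(2+A)^{c/\kappa^2}\,e^{(1/8+\kappa)S},$$

where $c$ is an absolute constant. Conversely, in high dimensions every algorithm needs at least a constant times $e^{S/8}$ evaluations of the terminal cost in the worst case.

The optimal cost is thus essentially **the eighth root of the ratio of the two bounds in (2)**. The size of the control error enters only polynomially, and the exponential cost comes from not knowing that size. In particular, raising $h_1$ makes the lower bound in (2) worse but makes the problem easier.

### 1.1 Literature overview

Upper bounds on the relative error in terms of the control error appear in [2], and the two-sided bound (2) is from [1]. Chatterjee and Diaconis [3] showed that, when the log-weights concentrate, the sample size needed for accuracy in $L^1$ is governed by the Kullback–Leibler divergence. Under (1) this divergence is at most $A/2$. Estimators that avoid reweighting altogether, at the price of a bias, are studied in [4]. For $h_1=h_2$ the log-weight is Gaussian and its mean determines the answer, which is the classical second-order cumulant formula for free energies (cf. [5]).

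The closest result that we know of is the recent preprint [6]. It shows that exact sampling from a standard Gaussian tilted by $e^F$, with $F$ being $L$-Lipschitz, has dimension-free query complexity of order $(1+L)e^{L^2/8}$ for large $L$. The constant $1/8$ is therefore not new. That setting corresponds to Brownian motion with a Lipschitz terminal cost, $u=0$ and $h_1=0$, and there [6] resolves lower-order factors that we do not. Our results go beyond it in three ways:

- They hold for general diffusions and controls. Condition (1) puts no bound on the Lipschitz constant of the log-weight as a function of the noise (Section 4.2), and our algorithm only simulates forward in time.
- They replace the total error $A$ in the exponent by the difference $S$, which can be much smaller.
- They give the whole trade-off between cost and accuracy for the free energy.

The main work lies in the upper bound. The lower bound uses the standard device of hiding mass in a random spherical cap; see [7] for a recent instance, and [6] for the Lipschitz sampling lower bound.

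Our estimator is a splitting method [8, 9]. That rough values of conditional expectations suffice for accurate estimation goes back to Sinclair and Jerrum [10], and this idea has lately been developed for guided sampling in [11, 12]. Those works take an approximate value function as given, and the exponential upper and lower bounds in [12] differ by a constant factor in the exponent. Here the value function has to be computed, and this dominates the cost. We borrow two further ideas. One is to spend accurate evaluations only on candidates that survive cheaper ones, as in successive halving [13]. The other is the multiplicative decomposition of fractional powers of a density process, familiar from Hellinger processes [14, Chapter IV].

### 1.2 Outline of the paper

Section 2 specifies the cost model and states the upper and lower bounds. In Section 3 we construct the estimator and prove the upper bound. Section 4 contains examples, one of which shows that independent trajectories cannot achieve the same cost. Section 5 lists open questions. The proof of the lower bound and those of two lemmas are in the appendix.

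## 2 The cost of a suboptimal control

Let $W$ be a $d$-dimensional Brownian motion and let

$$dX_s=b(X_s,s)\,ds+\sigma(X_s,s)\,dW_s,\qquad X_0=x_{\rm init},$$

with generator $\mathcal L$. We want to compute $\mathcal Z=\psi(x_{\rm init},0)$, where

$$\psi(x,t)=\mathbb E\Big[\exp\Big(-\int_t^Tf(X_s,s)\,ds-g(X_T)\Big)\,\Big|\,X_t=x\Big].$$

Given a control $u$, let $X^u$ solve the SDE with drift $b+\sigma u$, and set

$$\Lambda_t=-\int_0^t\big(f+\tfrac12|u|^2\big)(X^u_s,s)\,ds-\int_0^tu(X^u_s,s)\cdot dW_s .$$

The importance sampling estimator is the weight $G=e^{\Lambda_T}$, and the zero-variance control is $u^*=\sigma^\top\nabla\log\psi$.

**Assumption 2.1.** Both SDEs are well posed from every starting point, and the integrals defining $\Lambda$ exist. The function $\psi$ is positive and continuous, and for $t<T$ it is a $C^{1,2}$ solution of $(\partial_t+\mathcal L-f)\psi=0$. The error $\delta=u^*-u$ satisfies (1) with known continuous functions $0\le h_1\le h_2$ on $[0,T]$.

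A *state at time $t$* is a record of $(X^u,\Lambda)$ on $[0,t]$. A *continuation* extends a state to a time $t'\ge t$, using fresh noise and no discretization. A *branching algorithm* may continue any state that it has been given or has generated, and it may read off $G$ from states at time $T$. It knows $h_1,h_2$ and nothing else about the problem. Its *cost* is the number of continuations, so importance sampling with $K$ samples has cost $K$.

Our remainder terms are expressed through

$$\ell=40+5\log(1+A),\qquad \bar S=\max(S,\ell),\qquad \Theta=\bar S^{2/3}\ell^{1/3}. \tag{3}$$

Note that $\Theta=o(S)$ if $S/\log(2+A)\to\infty$. For $s,\Delta\ge0$ we also define

$$J(s,\Delta)=\max_{0\le\beta\le1/2}\Big(\frac{\beta(1-\beta)}2\,s-\beta\Delta\Big)=\frac{(s-2\Delta)_+^2}{8s},$$

with $J(0,\Delta)=0$. This function is $\frac12$-Lipschitz in $\Delta$, and $J(s,\Delta)\le J(s,0)=s/8$.

**Theorem 2.2 (Upper bound on the cost).** *There are branching algorithms with the following properties for every problem satisfying Assumption 2.1, in any dimension.*

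*(a) Given $\varepsilon\in(0,1]$, the output $\widehat{\mathcal Z}$ satisfies $\mathbb E\widehat{\mathcal Z}=\mathcal Z$ and $\operatorname{Var}\widehat{\mathcal Z}\le\varepsilon^2\mathcal Z^2$. The expected cost is at most*

$$\varepsilon^{-2}\exp\big(S/8+22\,\Theta\big).$$

*(b) Given $\alpha\ge1$, the output is within $\alpha$ of $\log\mathcal Z$ with probability at least $2/3$. The expected cost is at most*

$$\exp\big(J(S,2\alpha)+24\,\Theta\big).$$

The proof is given in Section 3. The form quoted in the introduction follows from $\Theta\le\theta\bar S+\theta^{-2}\ell$, which holds for all $\theta>0$.

For the lower bound we allow far more general algorithms. They know $b,\sigma,f,u$ completely. They may query $g$, together with all its derivatives, at adaptively and randomly chosen points, and only these queries are charged. This includes branching algorithms, since a continuation evaluates $g$ at most once. It also includes methods that first learn a better control.

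**Theorem 2.3 (Lower bound on the cost).** *Let $0\le h_1\le h_2$ be continuous, let $\alpha>0$ with $S>4\alpha+6$, and let $d\ge3$. There are $b,\sigma,f,u,x_{\rm init}$ in dimension $d$ and a family of smooth bounded terminal costs $g$, all satisfying Assumption 2.1, with the following property. Suppose that for each member of the family an algorithm makes at most $N$ queries on average and is within $\alpha$ of $\log\mathcal Z$ with probability at least $2/3$. Then*

$$N\ge\frac13\exp\Big(J(S,2\alpha)-\frac32-\sqrt{\frac{S^3}{d-1}}\Big).$$

*Proof.* See Appendix A.1. ∎

**Corollary 2.4 (The optimal exponent).** *Fix $h_1,h_2$ with $S>10$, and let $d\ge S^3+1$. Let $N^*$ be the infimum of the worst-case expected cost, under Assumption 2.1, over algorithms with $\mathbb E(\widehat{\mathcal Z}/\mathcal Z-1)^2\le1/9$. In either cost model,*

$$\tfrac1{100}\,e^{S/8}\le N^*\le9\,e^{S/8+22\Theta}.$$

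*Proof.* The upper bound is Theorem 2.2(a). By Markov's inequality, any such algorithm satisfies

$$\mathbb P\big(\widehat{\mathcal Z}/\mathcal Z\notin[e^{-1},e]\big)\le\frac{1}{9(1-e^{-1})^2}<\frac13. \tag{4}$$

Apply Theorem 2.3 with $\alpha=1$, using $J(S,2)\ge S/8-1$ and $3e^{7/2}<100$. ∎

**Remark 2.5 (Range of sharpness).** For $\alpha\ge1$, the exponents in Theorems 2.2 and 2.3 agree up to $o(S)$ as soon as $S/\log(2+A)\to\infty$ and $d/S\to\infty$. In the range $S\le4\alpha+6$ that Theorem 2.3 excludes, $J(S,2\alpha)$ is less than one.

## 3 Splitting with recursively computed guides

Assumption 2.1 is in force throughout this section. We write

$$A_i(t,t')=\int_t^{t'}h_i^2\,ds,\qquad S(t)=\int_t^T(h_2^2-h_1^2)\,ds .$$

With $P=A+\ell\le(1+A)\ell$, the choice of $\ell$ in (3) gives

$$10^9P^4\le e^\ell. \tag{5}$$

This inequality will absorb all polynomial factors.

### 3.1 Moments and splitting

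The *value* of a state $y$ at time $t$ is $\Psi(y)=\Psi_t=e^{\Lambda_t}\psi(X^u_t,t)$. Thus $\Psi_0=\mathcal Z$ is the unknown and $\Psi_T=G$ is observable. Itô's formula and the equation for $\psi$ give $d\Psi_t=\Psi_t\,\delta\cdot dW_t$, where $\delta$ is evaluated along $X^u$.

**Lemma 3.1 (Moments of the value).** *Continue any state from time $t$ to time $t'$, and let $\lambda\in\mathbb R$. Then $\mathbb E[(\Psi_{t'}/\Psi_t)^\lambda]$ lies between the two numbers $\exp\big(\frac{\lambda(\lambda-1)}2A_i(t,t')\big)$, $i=1,2$.*

*Proof.* We have

$$\Big(\frac{\Psi_{t'}}{\Psi_t}\Big)^\lambda\exp\Big(\frac{\lambda(1-\lambda)}2\int_t^{t'}|\delta|^2ds\Big)=\exp\Big(\lambda\int_t^{t'}\delta\cdot dW-\frac{\lambda^2}2\int_t^{t'}|\delta|^2ds\Big). \tag{6}$$

Since $\delta$ is bounded, the right side is a martingale in $t'$ with mean one. Now use (1). ∎

The case $\lambda=2$ is (2). We will mostly use $\lambda=\beta\in(0,1]$. Over the whole time interval, the ratio of the two bounds is then $e^{\beta(1-\beta)S/2}\le e^{S/8}$.

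We use the following splitting scheme. Fix times $t_0\le\dots\le t_{m+1}$, a state $y$ at time $t_0$, and for each $k\le m$ a randomized rule that gives a *score* $H_k>0$ to a state at time $t_k$.

1. Generation $0$ consists of the single particle $y$.
2. Each particle of generation $k\le m$ draws its score $H_k$ with fresh randomness. We write $H_{k-1}$ for the score of its parent, with $H_{-1}=1$.
3. The particle has a Poisson number of children with mean $H_k/H_{k-1}$. These are independent continuations to time $t_{k+1}$.

Let $n_k$ be the size of generation $k$. For comparison, let $Y_0=y,Y_1,\dots,Y_{m+1}$ be the states of a single unbranched trajectory, scored by the same rules.

**Lemma 3.2 (Splitting identities).** *Let $\Phi_k=\Phi_k(Y_k)$ be a square integrable martingale, and let $\widehat\Phi$ be the sum of $\Phi_{m+1}/H_m$ over generation $m+1$. Then*

$$\mathbb E\,n_{k+1}=\mathbb E H_k,\qquad\mathbb E\widehat\Phi=\Phi_0,\qquad\operatorname{Var}\widehat\Phi=\sum_{k=0}^m\mathbb E\big[\Phi_{k+1}^2/H_k\big],$$

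*where the right sides refer to the unbranched trajectory.*

*Proof.* See Appendix A.2. ∎

### 3.2 Guides and tests

Good scores require estimates of $\Psi$. A *$\Delta$-guide at time $t$* is a branching algorithm that, given any state $y$ at time $t$, returns $U>0$ with

$$\mathbb E\big[\Psi(y)/U\big]\le1,\qquad\mathbb E\big[U/\Psi(y)\big]\le e^\Delta .$$

It must do so for all problems satisfying Assumption 2.1 with the given $h_1,h_2$. We call $\Delta$ its *width*. By Jensen's inequality,

$$\mathbb E\,U^{-\beta}\le\Psi(y)^{-\beta},\qquad\mathbb E\,U^\beta\le e^{\beta\Delta}\Psi(y)^\beta\qquad(0<\beta\le1). \tag{7}$$

Let $C(t,\Delta)$ be the least positive integer that surely bounds the cost of some $\Delta$-guide at time $t$, or $\infty$ if there is none. It is nonincreasing in $\Delta$.

Guides are obtained from decision procedures. For $\Delta>0$, a *$\Delta$-test at time $t$* receives a state $y$ and a threshold $a\in\mathbb R$. It accepts with probability at least $3/4$ if $\log\Psi(y)\ge a$, and with probability at most $1/4$ if $\log\Psi(y)\le a-\Delta$.

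**Lemma 3.3 (From tests to guides).** *If there is a $\Delta$-test at time $t$ whose cost never exceeds $Q\ge1$, then $C(t,\Delta+3)\le4000P^2Q$.*

*Proof.* See Appendix A.2. ∎

**Lemma 3.4 (Wide guides are cheap).** *If $\Delta\ge S(t)/2+5$, then $C(t,\Delta)\le e^\ell$.*

*Proof.* For a continuation of $y$ to time $T$,

$$\log G+\tfrac12A_2(t,T)=\log\Psi(y)+\int_t^T\delta\cdot dW+\tfrac12\int_t^T(h_2^2-|\delta|^2)\,ds .$$

The last term lies in $[0,S(t)/2]$. Average the left side over $4\lceil A\rceil+1\le4P$ continuations, and accept if the average exceeds $a-1$. The averaged stochastic integral has variance at most $1/4$, so its modulus is less than one with probability at least $3/4$. This is an $(S(t)/2+2)$-test. Lemma 3.3 and (5) finish the proof. ∎

### 3.3 A recursion for the cost of a guide

To test whether $\log\Psi(y)\ge a$, we run the splitting scheme with scores proportional to $U^\beta$ and see whether the population survives. One side of Lemma 3.1 tells us how fast to branch so that it survives when the value is large. The other side bounds its size when the value is small. Only the difference $h_2^2-h_1^2$ remains in this bound.

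Set

$$\tau=\bar S^{1/3}\ell^{2/3},\qquad\beta_0=\ell/\tau,$$

so that

$$\ell\le\tau\le\Theta\le\bar S\le P,\qquad\tau^2=\ell\Theta,\qquad\beta_0\bar S=\Theta .$$

**Proposition 3.5 (Recursion).** *Let $S(t)\ge\tau$, and choose $t'>t$ with $S(t')=S(t)-\tau$. Let $\beta\in[\beta_0,1]$, put*

$$\rho=\frac{(1-\beta)\tau}2+\frac\ell\beta\le\frac32\tau,$$

*and let $\Delta\ge\rho$. Define*

$$\mathcal R=\big([t,t']\times\{\Delta+\tau\}\big)\cup\big(\{t'\}\times[\Delta-\rho,\Delta+\tau]\big).$$

*Then*

$$\log C(t,\Delta)\le\ell+\sup_{(\tilde t,\tilde\Delta)\in\mathcal R}\Big[\beta(\tilde\Delta-\Delta)+\frac{\beta(1-\beta)}2\big(S(t)-S(\tilde t)\big)+\log C(\tilde t,\tilde\Delta)\Big]. \tag{8}$$

*Proof.* We may assume that the supremum is finite. Since $\Delta\ge\rho\ge\ell>3$, we can aim for a $(\Delta-3)$-test.

*Construction.* Choose points $(t_k,\Delta_k)\in\mathcal R$, $0\le k\le m$, as follows. Start at $(t,\Delta+\tau)$ and move to $(t',\Delta+\tau)$ in steps with $A_2(t_k,t_{k+1})\le1$. Then stay at time $t'$ and decrease the width to $\Delta_m=\Delta-\rho$ in steps of at most one. This is possible with $m+1\le A+\frac52\tau+3\le4P$. Put $t_{m+1}=t'$, $C_k=C(t_k,\Delta_k)$, $K=12(m+1)$ and

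$$p_k=\exp\Big(\beta(\Delta_k-\Delta)+\frac{\beta(1-\beta)}2\big(S(t)-S(t_k)\big)\Big).$$

By construction,

$$p_0\ge1,\qquad p_{k-1}\le e\,p_k,\qquad p_m=e^{-\ell}. \tag{9}$$

Run the splitting scheme from $y$ with the scores

$$H_k=K\exp\Big(-\beta a+\frac{\beta(1-\beta)}2A_2(t,t_k)\Big)\,U_k^\beta,$$

where $U_k$ is the output of a $\Delta_k$-guide at time $t_k$ of cost at most $C_k$. Charge $2C_k$ for each particle of generation $k\le m$. This covers its continuation and its guide. Generation $m+1$ is only counted and costs nothing.

The test stops and accepts if the total charge is about to exceed

$$Q=16e^4K(m+1)\max_kp_kC_k .$$

Otherwise it accepts exactly when $n_{m+1}>0$. Its cost never exceeds $Q$. The estimates below refer to the scheme run without stopping.

*The case $\log\Psi(y)\ge a$.* Let $\Phi_k$ be the martingale (6) with $\lambda=\beta$, evaluated at time $t_k$. It is used only in the analysis. We have $\Phi_0=1$, and the argument of Lemma 3.1 applied to $\beta\delta$ gives $\mathbb E[\Phi_{k+1}^2\mid Y_k]\le e\,\Phi_k^2$. By (1),

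$$\Phi_k\le\Psi(Y_k)^\beta\exp\Big(-\beta a+\frac{\beta(1-\beta)}2A_2(t,t_k)\Big).$$

Hence (7) yields $\mathbb E[1/H_k\mid Y_k]\le1/(K\Phi_k)$. Since $H_k$ and $Y_{k+1}$ are independent given $Y_k$, Lemma 3.2 shows that

$$\operatorname{Var}\widehat\Phi\le\frac eK\sum_{k=0}^m\mathbb E\Phi_k=\frac e{12}<\frac14 .$$

Rejection implies $\widehat\Phi=0$, whereas $\mathbb E\widehat\Phi=1$. By Chebyshev's inequality, the test rejects with probability less than $1/4$.

*The case $\log\Psi(y)\le a-\Delta+3$.* By (7) and Lemma 3.1,

$$\mathbb E\,U_k^\beta\le e^{\beta\Delta_k}\Psi(y)^\beta\exp\Big(-\frac{\beta(1-\beta)}2A_1(t,t_k)\Big).$$

Therefore $\mathbb E\,n_{k+1}=\mathbb EH_k\le e^3Kp_k$. By (9), the expected charge is at most

$$2C_0+2e^3K\sum_{k=1}^mp_{k-1}C_k\le Q/8 .$$

So the test is stopped with probability at most $1/8$. Also $\mathbb P(n_{m+1}>0)\le e^3Ke^{-\ell}\le1/8$ by (5). The test thus accepts with probability at most $1/4$.

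Finally, $Q\le2\cdot10^5P^2\max_kp_kC_k$. Lemma 3.3 and (5) give (8). ∎

The time grid in this proof may have about $A$ points. However, every recursive call either widens the guide by $\tau$ or reduces $S(t)$ by $\tau$. The depth of the recursion will therefore be of order $S/\tau$, which is why $A$ enters the exponent only through its logarithm.

**Proposition 3.6 (Cost of guides).** *For all $t\in[0,T]$ and $\Delta\ge2\Theta$,*

$$\log C(t,\Delta)\le J(S(t),\Delta)+17\,\Theta .$$

*Proof.* We compare $\log C$ with a regularized version of $J$.

*Step 1: the comparison function.* Let $\phi(\beta)=\beta(1-\beta)/2$ for $\beta\le1/2$ and $\phi(\beta)=1/8$ for $\beta\ge1/2$. On $[0,1]$ this function is concave, nondecreasing, $\frac12$-Lipschitz and at least $\beta(1-\beta)/2$. For $s,\Delta\ge0$ define

$$\Gamma(s,\Delta)=\max_{\beta_0\le\beta\le1}\big[s\phi(\beta)+2\Theta\beta(4-\beta)-\beta\Delta\big].$$

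Then

$$-\beta_0\Delta\le\Gamma(s,\Delta)\le J(s,\Delta)+6\Theta. \tag{10}$$

Let $\beta$ be the unique maximizer. If $\Delta\le4\Theta$, the bracket is nondecreasing, so $\beta=1$.

By strong concavity, the bracket at any $\beta'\in[\beta_0,1]$ is at most $\Gamma(s,\Delta)-2\Theta(\beta'-\beta)^2$. Let $0\le q\le\min(s,\tau)$ and $|z|\le\frac32\tau$, with $\Delta+z\ge0$. The map $\beta'\mapsto q\phi(\beta')+z\beta'$ is $2\tau$-Lipschitz. Consequently,

$$\Gamma(s-q,\Delta+z)+q\phi(\beta)+z\beta\le\Gamma(s,\Delta)+\max_{x\ge0}(2\tau x-2\Theta x^2)=\Gamma(s,\Delta)+\frac\ell2. \tag{11}$$

*Step 2: induction.* Let $\mathcal D$ be the set of pairs $(t,\Delta)$ with

$$\tau+\beta_0S(t)\le\Delta\le2\bar S .$$

We claim that for all integers $n\ge0$ and all $(t,\Delta)\in\mathcal D$ with $3S(t)-\Delta\le n\tau$,

$$\log C(t,\Delta)\le\Gamma(S(t),\Delta)+3\Theta+2\ell n. \tag{12}$$

If $\Delta\ge S(t)/2+5$, this follows from Lemma 3.4, because $\ell\le\Theta$ and (10) gives $\Gamma\ge-2\Theta$ on $\mathcal D$.

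Otherwise $40\le\tau\le\Delta<S(t)/2+5$, which implies $\tau\le\Delta<S(t)$. In particular $n\ge1$, so the claim is settled for $n=0$. Assume it for $n-1$. Let $\beta$ be the maximizer for $\Gamma(S(t),\Delta)$, and take $t',\rho,\mathcal R$ as in Proposition 3.5.

We check that $\mathcal R\subset\mathcal D$. All widths in $\mathcal R$ are at most $\Delta+\tau\le2\bar S$. The lower constraint clearly holds on the first part of $\mathcal R$. For the second part there are two cases.

- If $\beta=1$, then $\rho=\ell=\beta_0\tau$, so $\Delta-\rho\ge\tau+\beta_0S(t')$.
- If $\beta<1$, then $\Delta>4\Theta$, so $\Delta-\rho\ge\frac52\Theta\ge\tau+\beta_0S(t')$.

In both cases $\Delta\ge\rho$, so Proposition 3.5 applies.

On passing from $(t,\Delta)$ to a point of $\mathcal R$, the quantity $3S(t)-\Delta$ drops by at least $\tau$ on the first part and by at least $3\tau-\rho\ge\tau$ on the second. The induction hypothesis is therefore available on all of $\mathcal R$. Inserting it into (8) and using (11), we get

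$$\log C(t,\Delta)\le\ell+\Gamma(S(t),\Delta)+\frac\ell2+3\Theta+2\ell(n-1).$$

This proves (12).

*Step 3: conclusion.* If $2\Theta\le\Delta\le2\bar S$, then $(t,\Delta)\in\mathcal D$. We may take $n=\lceil3S/\tau\rceil\le4\bar S/\tau$, for which $2\ell n\le8\Theta$. Now (10) and (12) give the assertion. For $\Delta>2\bar S$ it follows from Lemma 3.4. ∎

### 3.4 The estimator

*Proof of Theorem 2.2.* (a) Choose $0=t_0\le\dots\le t_{m+1}=T$ with $A_2(t_k,t_{k+1})\le1$ and $m+1\le P$. By Proposition 3.6 there are $2\Theta$-guides $U_k$ at the times $t_k$, each of cost at most $C_*=e^{S/8+17\Theta}$.

First run the guide at time $0$ once, and call its output $U'$. Then run the splitting scheme from the initial state with the scores

$$H_k=K\,U_k/U',\qquad K=e\,(m+1)\,e^{2\Theta}\varepsilon^{-2}.$$

The output is

$$\widehat{\mathcal Z}=\sum_{\text{generation }m+1}G/H_m .$$

Apply Lemma 3.2 conditionally on $U'$, with $\Phi_k=\Psi(Y_k)$. It gives $\mathbb E[\widehat{\mathcal Z}\mid U']=\mathcal Z$. Lemma 3.1 with $\lambda=2$ and the definition of a guide give

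$$\operatorname{Var}(\widehat{\mathcal Z}\mid U')\le\frac{e\,U'}K\sum_{k=0}^m\mathbb E\big[\Psi(Y_k)^2/U_k\big]\le\frac{e\,(m+1)\,\mathcal Z\,U'}K .$$

Since $\mathbb EU'\le e^{2\Theta}\mathcal Z$, the variance is at most $\varepsilon^2\mathcal Z^2$.

Moreover, $\mathbb E\,n_{k+1}=K\,\mathbb E[U_k]\,\mathbb E[1/U']\le Ke^{2\Theta}$. The expected cost is therefore at most

$$2C_*\big(1+(m+1)Ke^{2\Theta}\big)\le8P^2e^{4\Theta}\varepsilon^{-2}C_*\le\varepsilon^{-2}e^{S/8+22\Theta}.$$

(b) If $\alpha\ge\Theta+2$, run a guide of width $\Delta=2\alpha-4$ at time $0$ and return $\log U-\Delta/2$. By Markov's inequality, $-2\le\log(U/\mathcal Z)\le\Delta+2$ with probability at least $1-2e^{-2}>2/3$. On this event the error is at most $\alpha$. By Proposition 3.6, the logarithm of the cost is at most $J(S,2\alpha)+2+17\Theta$.

If $1\le\alpha<\Theta+2$, use (a) with $\varepsilon=1/3$ and return $\log\widehat{\mathcal Z}$, or any number if $\widehat{\mathcal Z}=0$. By (4) this is accurate enough. Since $S/8\le J(S,2\alpha)+\alpha$, the logarithm of the expected cost is at most $J(S,2\alpha)+23\Theta+2+\log9$.

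As $\Theta\ge40$, both bounds are below $J(S,2\alpha)+24\Theta$. ∎

## 4 Examples

### 4.1 Independent trajectories

One might hope to reach the same cost by processing independent weights more cleverly, for instance by truncation or by cumulant corrections. This fails already in one dimension.

**Proposition 4.1 (Lower bound without branching).** *Let $h_1,h_2\ge0$ be constants with $(h_2-h_1)\sqrt T\ge4$. Consider an estimator that sees only $h_1,h_2$ and $K$ independent controlled trajectories with their weights. Suppose that $|\widehat{\mathcal Z}/\mathcal Z-1|\le1/5$ with probability at least $2/3$ for every one-dimensional problem satisfying Assumption 2.1. Then $K\ge\frac23e^{A/2}$.*

*Proof.* Take $X=W$ and $f=u=0$, with the two terminal costs

$$g_1(x)=-h_2x,\qquad g_2(x)=-h_2x+(h_2-h_1)(x-h_2T)_+ .$$

In both cases $\partial_x\log\psi$ is a weighted average of $-g_i'\in[h_1,h_2]$, so Assumption 2.1 holds. A Gaussian shift gives

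$$\frac{\mathcal Z_2}{\mathcal Z_1}=\mathbb E\,e^{-(h_2-h_1)(W_T)_+}\le\frac12+\frac1{4\sqrt{2\pi}}<\frac35 .$$

Hence no output is accurate for both problems. The observations coincide unless some trajectory has $W_T>h_2T$, which has probability at most $\frac K2e^{-A/2}$. This probability must be at least $1/3$. ∎

If $(h_2-h_1)\sqrt T=4$, then $S\le8\sqrt A$. On this class, as $A\to\infty$, the worst-case costs of a small fixed relative error compare as follows.

| Method | Cost |
|---|---|
| Importance sampling, by (2) | of order $e^{A}$ |
| Any estimator from independent controlled trajectories | at least $\frac23e^{A/2}$ |
| Branching, by Theorem 2.2 | at most $e^{(1+o(1))\sqrt A}$ |

### 4.2 An oscillating control error

Perturbations of the form $\gamma\sin(\omega x)$ are studied numerically in [1, Section 4.2]. They show that (1) does not control the Lipschitz constant of the log-weight.

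Take $d=1$, $\sigma=1$, $x_{\rm init}=0$, $f=g=0$ and $b=-u=\gamma\sin(\omega x)$ with $\gamma,\omega>0$. Then $X^u=W$ and $\delta=\gamma\sin(\omega x)$. By Itô's formula,

$$\log G=\frac\gamma\omega\big(1-\cos(\omega W_T)\big)-\frac{\gamma\omega}2\int_0^T\cos(\omega W_s)\,ds-\frac{\gamma^2}2\int_0^T\sin^2(\omega W_s)\,ds .$$

The paths $w_s=0$ and $w_s=2\pi s/(\omega T)$ have Cameron–Martin distance $2\pi/(\omega\sqrt T)$, while the two values of this continuous functional differ by $\gamma\omega T/2-\gamma^2T/4$. Its Lipschitz constant therefore grows at least like $\omega^2$. Theorem 2.2 applies with $S=A=\gamma^2T$ for every $\omega$, and it does so equally for any other problem with this control error that meets the regularity conditions of Assumption 2.1.

### 4.3 Componentwise errors

Suppose, as in the second part of [1, Corollary 3.6], that every component of the error satisfies $\varepsilon_1\le|\delta_i|\le\varepsilon_2$, with known fixed constants $0\le\varepsilon_1<\varepsilon_2$. Importance sampling then has $1+r(u)^2\ge e^{d\varepsilon_1^2T}$. Theorem 2.2 with $h_i=\sqrt d\,\varepsilon_i$ gives bounded relative error at an expected cost of at most

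$$\exp\Big(\big(\tfrac18+o(1)\big)\,d\,(\varepsilon_2^2-\varepsilon_1^2)\,T\Big),\qquad dT\to\infty .$$

If $\varepsilon_2<3\varepsilon_1$, this is exponentially smaller than the cost of importance sampling on *every* problem in the class. We do not claim that it is optimal here, since Theorem 2.3 concerns the larger class defined by (1).

## 5 Conclusion and outlook

We have determined the optimal exponential cost of path sampling under the two-sided hypothesis (1), for known $h_1,h_2$ and exact simulation. If $S$ is large compared with $\log(2+A)$ and the dimension is large compared with $S$, the exponent is $S/8$ to leading order. The exponential growth in (2) is thus partly a feature of the estimator. The part that no method can remove comes from the gap between the two bounds on the control error.

The constants in our construction are large, and it should be read as a complexity bound rather than as a practical method. We do not know whether the remainder of order $S^{2/3}\ell^{1/3}$ can be reduced to $O(\ell)$, which would leave only a polynomial factor between the two bounds. It would also be useful to adapt to unknown $h_1,h_2$, and to replace the uniformity in space by a condition along typical trajectories.

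## A Appendix

### A.1 Proofs for Section 2

*Proof of Theorem 2.3.* Let $n=d-1$ and $L=\sqrt S$, and write $x=(x',x_d)$ with $x'\in\mathbb R^n$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$.

*The dynamics.* Take $b=0$, $f=0$, $x_{\rm init}=0$ and

$$\sigma(t)=L^{-1}\sqrt{h_2^2(t)-h_1^2(t)}\;I_d,\qquad u(t)=h_1(t)\,e_d,\qquad g(x)=-F(x'),$$

where $F$ is smooth, compactly supported and $L$-Lipschitz. Then

$$\psi(x,t)=\mathbb E\exp F\big(x'+\sqrt{S(t)/S}\,\xi\big),\qquad\mathcal Z=\mathbb E\,e^{F(\xi)} .$$

The function $\log\psi$ is $L$-Lipschitz in $x'$ and independent of $x_d$. Hence $u^*$ is orthogonal to $u$, and $|u^*|^2\le h_2^2-h_1^2$. So $|\delta|^2=h_1^2+|u^*|^2\in[h_1^2,h_2^2]$, and Assumption 2.1 holds.

*The family.* One member is $F=0$, for which $\log\mathcal Z=0$. For the others put

$$a=(S/2-2\alpha-2)/L>0,\qquad R=\sqrt n+2+2L .$$

For a unit vector $v\in\mathbb R^n$ let

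$$\widetilde F_v(x')=L\,\big(\min\{v\cdot x'-a,\;R-|x'|\}\big)_+ .$$

Let $F_v$ be its convolution with a smooth probability density supported in the ball of radius $1/L$. Then $F_v$ is $L$-Lipschitz and $F_v\ge\widetilde F_v-1$. Since $L>2$, its support is contained in

$$B_v=\{x':v\cdot x'\ge a',\ |x'|\le\sqrt n+4L\},\qquad a'=(S/2-2\alpha-3)/L>0 .$$

*The values are separated.* By symmetry and Chebyshev's inequality for $|\xi|^2$, the event $\{v\cdot\xi\le0,\ |\xi|\le\sqrt n+2\}$ has probability at least $7/16$. On this event $x'=\xi+Lv$ satisfies $v\cdot x'-a\le L\le R-|x'|$, so that $\widetilde F_v(x')\ge L(L-a+v\cdot\xi)$. A Gaussian shift gives

$$\mathcal Z_v=\mathbb E\exp\big(F_v(\xi+Lv)-Lv\cdot\xi-S/2\big)\ge\frac7{16}\,e^{S/2-La-1}>e^{2\alpha}.$$

Thus no output is within $\alpha$ of both $0$ and $\log\mathcal Z_v$.

*The support is hard to find.* Let $v$ be uniform on the sphere. Its even moments satisfy

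$$\mathbb E\,v_1^{2j}=\frac{(2j-1)!!}{n(n+2)\cdots(n+2j-2)}\le\frac{(2j-1)!!}{n^j}.$$

Hence $\mathbb Ee^{\lambda v_1}\le e^{\lambda^2/(2n)}$, and $\mathbb P(v_1\ge s)\le e^{-ns^2/2}$ for $s\ge0$. For every fixed $x'$ it follows that

$$\mathbb P(x'\in B_v)\le p:=\exp\Big(-\frac{a'^2}2\Big(1+\frac{4L}{\sqrt n}\Big)^{-2}\Big).$$

Now $a'^2/2=J(S,2\alpha+3)$ lies between $J(S,2\alpha)-3/2$ and $S/8$. Also $(1+4L/\sqrt n)^{-2}\ge1-8L/\sqrt n$. Therefore

$$-\log p\ge J(S,2\alpha)-\frac32-\sqrt{S^3/n}. \tag{13}$$

*Conclusion.* Run the algorithm on $F=0$ and on $F_v$ with the same internal randomness. The two runs agree unless the first one queries a point with $x'\in B_v$. The queries of the first run are independent of $v$, so this has probability at most $Np$. When the runs agree, at most one of them succeeds. Hence $\frac23+\frac23\le1+Np$. Together with (13), this proves the theorem. ∎

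### A.2 Proofs for Section 3

*Proof of Lemma 3.2.* For every nonnegative measurable $F$ and $k\le m$,

$$\mathbb E\sum_{\text{generation }k}\frac{F(Y_k,H_k)}{H_{k-1}}=\mathbb E\,F(Y_k,H_k), \tag{14}$$

where the right side refers to the unbranched trajectory. This is clear for $k=0$. Given generation $k$ and its scores, the children of one particle contribute on average

$$\frac{H_k}{H_{k-1}}\cdot\frac{\mathbb E[F(Y_{k+1},H_{k+1})\mid Y_k]}{H_k}$$

to the next sum. So (14) follows by induction. It also holds for $k=m+1$ if $F$ depends only on the state. Taking $F=H_k$ gives $\mathbb E\,n_{k+1}=\mathbb EH_k$.

Let $M_k$ be the sum of $\Phi_k/H_{k-1}$ over generation $k$. It is integrable by (14), with $M_0=\Phi_0$ and $M_{m+1}=\widehat\Phi$. Given generations $0,\dots,k$ and their scores, $M_{k+1}$ is a finite sum of independent compound Poisson variables. Its conditional mean is $M_k$, and its conditional variance is

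$$\sum_{\text{generation }k}\frac{\mathbb E[\Phi_{k+1}^2\mid Y_k]}{H_{k-1}H_k}.$$

By (14), this has expectation $\mathbb E[\Phi_{k+1}^2/H_k]$. Summing over $k$ gives the variance formula. ∎

*Proof of Lemma 3.3.* Let $M=6(\lceil A\rceil+2)\le6P$. Continue $y$ once to time $T$ and put $a_0=\log G$. For each threshold $a=a_0+j$, with $j\in\{-M,\dots,M\}$, take the majority vote of $40M+1$ independent runs of the test. Let $\hat a$ be the largest accepted threshold, or $a_0-M$ if there is none. Return $U=4e^{\hat a}$. The cost is at most

$$1+(2M+1)(40M+1)Q\le4000P^2Q .$$

Put $D=a_0-\log\Psi(y)$ and $\widehat D=\hat a-\log\Psi(y)$. We always have $|\widehat D|\le|D|+M$. Call a vote *wrong* if it rejects some $a\le\log\Psi(y)$ or accepts some $a\ge\log\Psi(y)+\Delta$. Given $a_0$, each vote is wrong with probability at most $e^{-5M}$, by Hoeffding's inequality. We distinguish three events.

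1. Suppose that $|D|\le M$ and no vote is wrong. Then some threshold lies in $(\log\Psi(y)-1,\log\Psi(y)]$ and is accepted. Hence $-1\le\widehat D\le\Delta$.
2. The event that $|D|\le M$ and some vote is wrong contributes at most $e^{2M}(2M+1)e^{-5M}\le\frac12$ to $\mathbb Ee^{|\widehat D|}$.
3. If $|D|>M$, then $|\widehat D|\le3|D|-M$. By Lemma 3.1 with $\lambda=\pm3$, this event contributes at most $e^{-M}(e^{3A}+e^{6A})\le\frac12$ to $\mathbb Ee^{|\widehat D|}$.

It follows that $\mathbb E[\Psi(y)/U]\le(e+1)/4\le1$ and $\mathbb E[U/\Psi(y)]\le4(e^\Delta+1)\le e^{\Delta+3}$. ∎
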